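Claude

*Autonomous unpublished manuscript*

Research Article

# Curvature of the Feasible Set and the Complexity of a Self-Adaptive Extragradient Algorithm for Quasimonotone Variational Inequalities

This article studies the worst-case number of iterations that the self-adaptive extragradient algorithm of Zhu and Yin needs to reduce the residual to $\varepsilon$. The feasible set is a fixed bounded closed convex set, not a singleton, in a Hilbert space of dimension at least two. The operators are uniformly Lipschitz and bounded on this set, and their dual problems are solvable. We prove that the number of iterations is $O(\varepsilon^{-2})$, as for Korpelevich's method, if and only if the set is strongly convex. In the plane, and for smooth convex minimization in any dimension, the exact order on every such set is $\sigma(\varepsilon)\varepsilon^{-3}$, where $\sigma$ is the modulus of continuity of the inverse Gauss map. From dimension three on, rotations can be slower: on the $\ell_q$ ball of $\mathbb R^k$, $2\le q<\infty$, the exact order is $\varepsilon^{-4+4/q}$ for $k\ge3$, against $\varepsilon^{-3+1/(q-1)}$ for $k=2$. All lower bounds come from affine monotone operators.

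## 1. Introduction

Variational inequalities give a common form to constrained optimization, saddle point and equilibrium problems, and many projection schemes are available for solving them ([1]). We first recall those closest to this article.

Let $H$ be a real Hilbert space, let $D\subset H$ be nonempty, closed and convex, and let $\phi:H\to H$. The problem is to find $x\in D$ with

$$\langle\phi(x),y-x\rangle\ge0,\quad\forall y\in D.\tag{1}$$

Its solution set $S(\phi,D)$ consists of the zeros of the residual $R(u)=u-P_D(u-\phi(u))$, where $P_D$ is the metric projection. The dual problem asks for $x\in D$ with

$$\langle\phi(y),y-x\rangle\ge0,\quad\forall y\in D,\tag{2}$$

and its solution set is written $S_d(\phi,D)$.

The extragradient method of Korpelevich [2] reads

$$w_n=P_D(u_n-\lambda\phi(u_n)),\qquad u_{n+1}=P_D(u_n-\lambda\phi(w_n)).\tag{3}$$

If $\phi$ is Lipschitz, $S_d(\phi,D)\ne\emptyset$ and $\lambda$ is small, it reaches $\|R(u_n)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations, whatever the shape of $D$; see Dang and Lan [3].

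A second family of methods computes the correction step from a separating hyperplane ([4, 5]). Rates for methods of this type are known under error bounds ([5, 6]) and for unconstrained monotone equations ([7]).

For quasimonotone operators, Liu and Yang [8] proved weak convergence of self-adaptive methods, and Wang, Liu and Yang [9] obtained rates for Tseng's method under growth conditions. Zhu and Yin [10] combined backtracking with a step of hyperplane type. Their scheme is Algorithm 3 below, and their result is as follows.

**Conclusion 1** ([10]). *Let $\phi$ be quasimonotone and continuous on $H$ and Lipschitz on $D$. Assume that $\phi(x)=0$ whenever $x_n\rightharpoonup x$ and $\liminf\|\phi(x_n)\|=0$. Assume also that $S_d(\phi,D)\neq\emptyset$ and that $\phi$ has finitely many zeros in $D\setminus S_d(\phi,D)$. Then the iterates converge weakly to a point of $S(\phi,D)$.*

We have added continuity on $H$ because the proof in [10] uses it. Conclusion 1 serves here only to specify a class of problems.

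No rate is stated in [10], although inequality (29) there gives the bound $O(\varepsilon^{-4})$. We ask how far this bound can be improved on a given bounded set $D$. Curvature of the feasible set is known to accelerate the Frank–Wolfe method ([11, 12]). We show that it also governs this projection algorithm, and we prove matching lower bounds.

Our results have three parts. First, the bound $O(\varepsilon^{-2})$ holds exactly on strongly convex sets (Theorem 10). Second, we find the exact order on every bounded set when $\dim H=2$, and in every dimension at least two for smooth convex minimization (Theorems 6 and 7). Third, for general operators in higher dimensions we give lower and upper bounds in terms of the caps of $D$ (Theorems 8 and 9). These do not match for all sets, but they determine the sharp exponent for uniformly convex sets of power type. In particular, the order is $\varepsilon^{-\alpha}$ with the following values of $\alpha$.

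| Feasible set in $\mathbb R^k$ | $k=2$, or convex minimization with $k\ge2$ | Quasimonotone operators, $k\ge3$ |
|---|---|---|
| Strongly convex | $2$ | $2$ |
| $\ell_q$ ball, $2\le q<\infty$ | $3-1/(q-1)$ | $4-4/q$ |
| Polytope with interior | $3$ | $4$ |

We know of no earlier characterization of this kind for a method of hyperplane type.

## 2. Notions and Lemmas

From now on, $\dim H\ge2$ and $D$ has diameter $\ell\in(0,\infty)$. An operator $\phi$ is *monotone* if $\langle\phi(x)-\phi(y),x-y\rangle\ge0$ for all $x,y$. It is *quasimonotone* if $\langle\phi(x),y-x\rangle>0$ implies $\langle\phi(y),y-x\rangle\ge0$.

We use the following standard facts ([13]). For $x\in D$, let $N_D(x)=\{p:\langle p,y-x\rangle\le0\ \forall y\in D\}$. Then $x=P_D(z)$ if and only if $z-x\in N_D(x)$, and

$$\langle p-p',x-x'\rangle\ge0\quad\text{for }p\in N_D(x),\ p'\in N_D(x').\tag{4}$$

The maps $P_D$ and $I-P_D$ are firmly nonexpansive. If $V$ is firmly nonexpansive and $0\le\eta\le2$, then $I-\eta V$ is nonexpansive.

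If $\phi$ is monotone and continuous on $H$, its graph is sequentially weak-strong closed and, $D$ being bounded, $S(\phi,D)=S_d(\phi,D)\ne\emptyset$. If $f:H\to\mathbb R$ is convex with $\mu$-Lipschitz gradient, then

$$\frac1{2\mu}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\mu2\|y-x\|^2.\tag{5}$$

Call $(x,p)$ a *support pair* if $x\in D$, $p\in N_D(x)$ and $\|p\|=1$. By weak compactness, every unit vector occurs in a support pair. We describe the shape of $D$ in three ways.

(1) The *modulus of the inverse Gauss map* is
$$\sigma(t)=\sup\{\|x-x'\|:(x,p),(x',p')\text{ support pairs},\ \|p-p'\|\le t\}.$$

(2) A *cap of depth* $h>0$ is a set $\{y\in D:\langle p,x-y\rangle\le h\}$, where $(x,p)$ is a support pair. Let $\Delta(h)>0$ be the supremum of the diameters of these caps. Let $\rho(h)\ge0$ be the supremum of the radii of two-dimensional discs contained in one of them, with $\rho(h)=0$ if there is no such disc.

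(3) For $q\ge2$, the set $D$ is *$q$-uniformly convex* if there is $\kappa>0$ such that
$$\langle p,x-y\rangle\ge\kappa\|x-y\|^q\quad\text{for all support pairs }(x,p)\text{ and all }y\in D\tag{6}$$
(compare [12]). For $q=2$, it is called *strongly convex* ([14]). In that case (6) says that $D$ lies in the ball of radius $1/(2\kappa)$ centered at $x-p/(2\kappa)$.

**Lemma 2.** *Let $(x,p)$ be a support pair and let $y\in D$.*

*(i) If $0<s\le t$, then $\sigma(t)\le3(t/s)\sigma(s)$. Moreover, $\sigma(2)=\ell$, so $\sigma(s)\ge\ell s/6$ for $0<s\le2$.*

*(ii) If $t>0$ and $\langle p,x-y\rangle\le t\|x-y\|$, then $\|x-y\|\le2\sigma(4t)$.*

*(iii) If (6) holds, then $\sigma(t)\le(t/(2\kappa))^{1/(q-1)}$. If $\liminf_{s\to0}\sigma(s)/s<\infty$, then $D$ is strongly convex.*

*(iv) For $h>0$, we have $\|x-y\|^2\le48^2\Delta(h)^2\,(1+\langle p,x-y\rangle/h)$.*

*Proof.* (i) Two unit vectors at distance at most $t$ are joined by an arc of the unit sphere of length at most $\pi t/2$. Cut it into $\lceil\pi t/(2s)\rceil\le3t/s$ equal pieces, choose a support pair at each division point, and use the triangle inequality.

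Next, for distinct $y_1,y_2\in D$ put $e=(y_1-y_2)/\|y_1-y_2\|$. Support pairs $(x_1,e)$ and $(x_2,-e)$ satisfy $\langle e,x_1-x_2\rangle\ge\|y_1-y_2\|$. Thus $\sigma(2)=\ell$.

In the remaining parts we may assume $b=\|x-y\|>0$.

(ii) For $t\ge1/2$ the claim follows from $\sigma(2)=\ell$. Otherwise put $\tilde p=p+2t(y-x)/b\neq0$ and take a support pair $(z,\tilde p/\|\tilde p\|)$. Its normal is within $4t$ of $p$, and
$$tb\le\langle\tilde p,y-x\rangle\le\langle\tilde p,z-x\rangle\le2t\|z-x\|\le2t\sigma(4t).$$

(iii) Adding two instances of (6) gives $2\kappa\|x-x'\|^q\le\|p-p'\|\|x-x'\|$, which is the first claim. If the lower limit is finite, (i) gives $K>0$ with $\sigma(t)\le Kt$ for all $t>0$. By (ii), $b\le8Kt$ for every $t>\langle p,x-y\rangle/b$. Hence (6) holds with $q=2$ and $\kappa=1/(8K)$.

(iv) Write $\Delta=\Delta(h)$ and $s=h/\Delta$. Let $(x_1,p_1),(x_2,p_2)$ be support pairs with $\|p_1-p_2\|\le s/2$. Then $\langle p_1,x_1-x_2\rangle\le(s/2)\|x_1-x_2\|$. So the points of $[x_1,x_2]$ within $2\Delta$ of $x_1$ lie in one cap of depth $h$, which forces $\|x_1-x_2\|\le\Delta$. Thus $\sigma(s/2)\le\Delta$.

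With $t=\max\{s,\langle p,x-y\rangle/b\}$, parts (ii) and (i) give $b\le48t\Delta/s$. Therefore $b\le48\Delta$ or $b^2\le48\Delta^2\langle p,x-y\rangle/h$. □

## 3. Algorithms and Complexity Results

We begin with the conditions on the operator. Fix $\mu,M>0$, and let $\mathcal M$ be the class of operators $\phi:H\to H$ such that

(c1) $\phi$ is $\mu$-Lipschitz on $D$ and $\|\phi\|\le M$ on $D$;

(c2) $S_d(\phi,D)\ne\emptyset$.

We consider three subclasses of $\mathcal M$:

- $\mathcal Q$ consists of the operators satisfying the hypotheses of Conclusion 1.
- $\mathcal A$ consists of the continuous affine monotone operators.
- $\mathcal G$ consists of the gradients of convex functions whose gradient is $\mu$-Lipschitz on $H$.

By Section 2, $\mathcal A\cup\mathcal G\subset\mathcal Q\subset\mathcal M$. Constant operators of norm at most $M$ belong to all four classes.

Fix $\varpi,\zeta,\gamma\in(0,1)$ and a sequence $\{\tau_n\}$ with $0<\inf\tau_n\le\sup\tau_n<2$. Our $\gamma$, $\lambda_n$ and $v_n$ are denoted $\hat\varsigma$, $\varpi\zeta_n$ and $\hat v_n$ in [10].

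**Algorithm 3** ([10]). Start from $u_0\in D$, and repeat for $n=0,1,\dots$

*Step 1.* Let $\lambda_n$ be the largest of $\varpi,\varpi\zeta,\varpi\zeta^2,\dots$ for which $w_n=P_D(u_n-\lambda_n\phi(u_n))$ satisfies
$$\lambda_n\|\phi(w_n)-\phi(u_n)\|\le(1-\gamma)\|w_n-u_n\|.\tag{7}$$

*Step 2.* If $R(u_n)=0$, stop. Otherwise put
$$v_n=u_n-w_n+\lambda_n\phi(w_n),\qquad\eta_n=\gamma\tau_n\frac{\|u_n-w_n\|^2}{\|v_n\|^2},\qquad u_{n+1}=P_D(u_n-\eta_nv_n).$$

For a given run, let $T$ be the first index with $\|R(u_T)\|\le\varepsilon$. For a class $\mathcal F$, let $T_\varepsilon(\mathcal F)$ be the supremum of $T$ over $\phi\in\mathcal F$ and $u_0\in D$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $D,\mu,M$, the parameters of the algorithm, and $q,\kappa$ when (6) is assumed. All estimates are for sufficiently small $\varepsilon\in(0,1/2)$, with a threshold depending on the same data. We write $A\asymp B$ for $cB\le A\le CB$.

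Set
$$r_n=u_n-w_n,\quad s_n=u_n-u_{n+1},\quad t_n=\frac{\|r_n\|}{\|v_n\|},\quad\nu_n=r_n-\lambda_n\phi(u_n),\quad d_n=\nu_n+\lambda_n\phi(w_n).$$
Here $d_n$ is the direction used in projection and contraction methods ([15]). The definitions and (7) give

$$\nu_n\in N_D(w_n),\qquad s_n-\eta_nv_n\in N_D(u_{n+1}),\qquad v_n=d_n+\lambda_n\phi(u_n)=r_n+d_n-\nu_n,\tag{8}$$

$$\|d_n-r_n\|\le(1-\gamma)\|r_n\|,\qquad\|d_n\|\le2\|r_n\|,\qquad\langle d_n,r_n\rangle\ge\gamma\|r_n\|^2.\tag{9}$$

Part (iii) of the next statement is the basic computation of [10], carried out at an arbitrary feasible point and with the terms discarded there retained.

**Conclusion 4.** *Let $\phi\in\mathcal M$, $\lambda_*=\min\{\varpi,(1-\gamma)\zeta/\mu\}$ and $\beta=\gamma(2-\sup\tau_n)$.*

*(i) We have $\lambda_*\le\lambda_n\le1$ and $\lambda_*\|R(u_n)\|\le\|r_n\|\le\|R(u_n)\|$.*

*(ii) If $R(u_n)\ne0$, then $\langle v_n,r_n\rangle\ge\|r_n\|^2$ and*
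$$\frac{\|r_n\|}{2M}\le t_n\le1,\qquad ct_n^2\le\eta_n\le2t_n^2,\qquad\|s_n\|\le2t_n\|r_n\|,\qquad\|s_n\|^2\le\eta_n\langle v_n,s_n\rangle.\tag{10}$$

*(iii) If $R(u_n)\ne0$, then for all $y\in D$,*
$$\|u_{n+1}-y\|^2\le\|u_n-y\|^2-\eta_n\big(\beta\|r_n\|^2+2\lambda_n\langle\phi(u_n),u_n-y\rangle+2\langle d_n,w_n-y\rangle\big).\tag{11}$$

*Proof.* (i) Every trial value not exceeding $(1-\gamma)/\mu$ satisfies (7), so $\lambda_n\ge\lambda_*$. Write $R=R(u_n)$. Applying (4) to $\nu_n/\lambda_n\in N_D(w_n)$ and $R-\phi(u_n)\in N_D(u_n-R)$ gives $\langle r_n-\lambda_nR,R-r_n\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|r_n\|-\lambda_n\|R\|)(\|R\|-\|r_n\|)\ge0$.

(ii) Since $u_n\in D$, we have $\langle\nu_n,r_n\rangle\le0$. So $\langle v_n,r_n\rangle\ge\|r_n\|^2$ by (8) and (9), and $t_n\le1$. Nonexpansiveness of $P_D$ gives $\|r_n\|\le M$, hence $\|v_n\|\le2M$, and also $\|s_n\|\le\eta_n\|v_n\|$. Together with $\eta_n=\gamma\tau_nt_n^2$, this proves the first three estimates in (10). The last one is the second inclusion in (8) tested at $u_n$.

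(iii) We have $\|u_{n+1}-y\|^2\le\|u_n-y\|^2-2\eta_n\langle v_n,u_n-y\rangle+\eta_n\gamma\tau_n\|r_n\|^2$. Insert
$$\langle v_n,u_n-y\rangle=\lambda_n\langle\phi(u_n),u_n-y\rangle+\langle d_n,r_n\rangle+\langle d_n,w_n-y\rangle$$
and use (9). □

Fix $x^*\in S_d(\phi,D)$ and put $a_n=\|u_n-x^*\|$ and $b_n=\|w_n-x^*\|$. For $n<T$ we shall repeatedly use
$$\|r_n\|\ge c\varepsilon,\qquad t_n\ge c\|r_n\|,\qquad a_n\le b_n+\|r_n\|.\tag{12}$$

**Conclusion 5.** *Let $\phi\in\mathcal M$.*

*(i) For $n<T$,*
$$a_n^2-a_{n+1}^2\ge ct_n^2\big(\|r_n\|^2+\langle\phi(u_n),u_n-x^*\rangle+\langle d_n,w_n-x^*\rangle\big),\tag{13}$$
*and the three terms in parentheses are nonnegative. In particular, $a_n>0$ for $n<T$, $\sum_{n<T}\eta_n\|r_n\|^2\le C$, and $T\le C\varepsilon^{-4}$.*

*(ii) If $n<T$ and $t_n\le1/6$, then $(w_n,\nu_n/\|\nu_n\|)$ is a support pair, and $h_n=\langle\nu_n,w_n-x^*\rangle/\|\nu_n\|$ satisfies*
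$$0\le h_n\le4t_nb_n,\qquad a_n^2-a_{n+1}^2\ge ct_n\|r_n\|(\|r_n\|^2+h_n).\tag{14}$$

*(iii) Let $W_0\ge\dots\ge W_T\ge0$ with $W_n\le2a_n$, and let $\alpha>0$. At most $C\alpha^{-1}\sigma(\varepsilon)\varepsilon^{-3}$ indices $n<T$ satisfy $W_n-W_{n+1}\ge\alpha\varepsilon t_n^2$.*

*Proof.* (i) Take $y=x^*$ in (11). By (2) and (8), $\langle\phi(u_n),u_n-x^*\rangle\ge0$, and both summands in
$$\langle d_n,w_n-x^*\rangle=\langle\nu_n,w_n-x^*\rangle+\lambda_n\langle\phi(w_n),w_n-x^*\rangle\tag{15}$$
are nonnegative. The remaining claims follow from (12) and summation.

(ii) By (8) and (9), $\|\nu_n\|\ge\|v_n\|-3\|r_n\|\ge\|r_n\|/(2t_n)$. Hence
$$\frac{\|r_n\|h_n}{2t_n}\le\langle d_n,w_n-x^*\rangle\le2\|r_n\|b_n.$$
Together with (12) and (13), this gives (14).

(iii) Write $\sigma=\sigma(\varepsilon)$. We claim that
$$\sigma+a_n\le Ct_n\sigma/\varepsilon\qquad(n<T).\tag{16}$$
The term $\sigma$ obeys this bound because $t_n\ge c\varepsilon$. By Lemma 2(i), $\sigma/\varepsilon\ge\ell/6$. So $\|r_n\|$ obeys it too, and so does $b_n\le\ell$ when $t_n>1/6$. When $t_n\le1/6$, (14) and Lemma 2 give $b_n\le2\sigma(16t_n)\le6(1+16t_n/\varepsilon)\sigma$. This proves (16).

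At each index being counted, we therefore have
$$\frac1{\sigma+W_{n+1}}-\frac1{\sigma+W_n}\ge\frac{W_n-W_{n+1}}{(\sigma+W_n)^2}\ge\frac{c\alpha\varepsilon^3}{\sigma^2}.$$
The left side is nonnegative for all $n<T$, and its sum is at most $1/\sigma$. □

We turn to the main theorems. In the first lower bound, the iterates must travel a distance of order $\sigma(\varepsilon)$ in steps of length $O(\varepsilon^3)$.

**Theorem 6.** *There are a constant operator $\phi\in\mathcal M$ and a point $u_0\in D$, depending on $\varepsilon$, for which $T\ge c\,\sigma(\varepsilon)\varepsilon^{-3}$. In particular, $T\ge c\varepsilon^{-2}$ for this run.*

*Proof.* Put $m=\varpi M/2$, $K=\max\{1,1/m,72/\ell\}$ and $\delta=K\varepsilon$. We may assume $\delta\le1/24$. Choose support pairs $(x,p),(x',p')$ with $\|p-p'\|\le\delta$ and $b=\|x'-x\|\ge\sigma(\delta)/2$. Let
$$e=\frac{x'-x}b,\qquad\phi\equiv-\frac M2(p+4\delta e),\qquad u_0=x.$$
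Then $\lambda_n=\varpi$ and $v_n=V(u_n)$, where $V(u)=u-P_D(u-\varpi\phi)+\varpi\phi$ is firmly nonexpansive.

We first bound the steps. Define $z_0=V(u_0)+mp$ and
$$z_{n+1}=V(u_{n+1})-V(u_n)+s_n/\eta_n\qquad(n<T).$$
By (8), $z_n-V(u_n)\in N_D(u_n)$. For $n<T$ this gives $u_n=P_D(u_n+\eta_nz_n-\eta_nv_n)$, so $\|s_n\|\le\eta_n\|z_n\|$. Testing the same inclusion at $w_n$ gives $\langle z_n,r_n\rangle\ge\langle v_n,r_n\rangle\ge\|r_n\|^2$, so $\|r_n\|\le\|z_n\|$. Since $I-\eta_nV$ is nonexpansive,
$$\eta_n\|z_{n+1}\|\le\|s_n\|\le\eta_n\|z_n\|.$$

From $x=P_D(x+mp)$ we get $\|r_0\|\le4m\delta$. Also $z_0=r_0-4m\delta e$. Hence $\|r_n\|\le\|z_n\|\le8m\delta$ and $\|v_n\|\ge m-12m\delta\ge m/2$. It follows that $t_n\le16\delta$ and
$$\|s_n\|\le C\varepsilon^3\qquad(n<T).\tag{17}$$

Next we bound the distance travelled. We have $\|r_T\|\le\varepsilon\le m\delta$. Apply (4) to $\nu_T=r_T+mp+4m\delta e\in N_D(w_T)$ and $mp'\in N_D(x')$. This yields
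$$4m\delta\langle e,x'-w_T\rangle\le2m\delta\|x'-w_T\|.$$
Thus $2(b-\|w_T-x\|)\le b+\|w_T-x\|$, that is, $\|w_T-x\|\ge b/3$. Lemma 2(i) gives $\sigma(\delta)\ge12\varepsilon$, so
$$\|u_T-u_0\|\ge\sigma(\delta)/6-\varepsilon\ge\sigma(\delta)/12\ge\sigma(\varepsilon)/12.$$
Comparison with (17) completes the proof. □

This lower bound is exact on every set in two situations.

**Theorem 7.** *(i) We have $T_\varepsilon(\mathcal G)\asymp\sigma(\varepsilon)\varepsilon^{-3}$.*

*(ii) If $\dim H=2$, then $T_\varepsilon(\mathcal F)\asymp\sigma(\varepsilon)\varepsilon^{-3}$ for $\mathcal F=\mathcal A,\mathcal Q,\mathcal M$.*

*Proof.* By Theorem 6, only the upper bounds are needed. Since $\sigma(\varepsilon)\ge c\varepsilon$, we may disregard any set of $C\varepsilon^{-2}$ indices. All indices below are less than $T$.

(i) Let $\phi=\nabla f$, $f_n=f(u_n)-f(x^*)$ and $m=\|\phi(x^*)\|$. The point $x^*$ minimizes $f$ on $D$. By convexity and (13),
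$$a_n^2-a_{n+1}^2\ge ct_n^2f_n.\tag{18}$$

We first show that
$$t_n\le t_*:=\min\{1/24,(18\mu)^{-1/2}\}\quad\Longrightarrow\quad f_n-f_{n+1}\ge c\varepsilon^2t_n^2.\tag{19}$$
Let $z=s_n/\eta_n$. By (4) and (8), $\langle z-r_n-d_n,r_n-s_n\rangle\ge0$. By (9), $2\langle d_n,r_n\rangle\ge\|d_n\|^2$. Therefore
$$\langle z,r_n\rangle\ge\|r_n\|^2+\tfrac12\|d_n\|^2-6t_n\|r_n\|^2\ge\|r_n\|\|d_n\|+\tfrac14\|r_n\|^2.$$
So $\|z\|\ge\|d_n\|+\|r_n\|/4\ge\frac98\|d_n\|$. From (8) and (10),
$$\lambda_n\langle\phi(u_n),s_n\rangle=\langle v_n-d_n,s_n\rangle\ge\eta_n\|z\|(\|z\|-\|d_n\|)\ge\eta_n\|z\|^2/9.$$
Now (5) gives $f_n-f_{n+1}\ge\eta_n\|z\|^2(1/9-\mu t_n^2)\ge\eta_n\|r_n\|^2/288$, which proves (19).

Next, $\langle\nu_n,r_n\rangle\le0$ gives $\langle\phi(u_n),r_n\rangle\ge\|r_n\|^2$. Applying the upper bound in (5) at the feasible point $u_n-\min\{1,1/\mu\}r_n$, we get $\|r_n\|^2\le Cf_n$. The lower bound in (5) gives $\|\phi(u_n)-\phi(x^*)\|^2\le2\mu f_n$. Hence, by (8),
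$$\|r_n\|+\big|\|v_n\|-\lambda_nm\big|\le C\sqrt{f_n}.\tag{20}$$
So there is a constant $\theta>0$ such that $f_n<\theta m^2$ implies $t_n\le t_*$.

If $f_n\ge\theta m^2$, then (20) gives $\|v_n\|^2\le Cf_n$, and (18) gives $a_n^2-a_{n+1}^2\ge c\varepsilon^2$. There are at most $C\varepsilon^{-2}$ such indices. To count the others, put
$$W_n=a_n+\min\{a_n,\ f_n/\varepsilon,\ \theta m^2/\varepsilon\}.$$
By (19), $\min\{f_n,\theta m^2\}$ is nonincreasing, so both summands of $W_n$ are nonincreasing.

Let $f_n<\theta m^2$. If $f_n\ge\varepsilon a_n$, then (18) gives $a_n-a_{n+1}\ge c\varepsilon t_n^2$. If $f_n<\varepsilon a_n$, the second summand of $W_n$ equals $f_n/\varepsilon$, and by (19) it decreases by at least $c\varepsilon t_n^2$. Conclusion 5(iii) now proves (i).

(ii) Let $\phi\in\mathcal M$ and $\theta=\gamma/32$. Call $n$ *tangential* if $\langle v_n,r_n\rangle\le\theta\|v_n\|\|r_n\|$. We count the other indices with Fukushima's gap function [16],
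$$g(u)=\max_{y\in D}\big\{\langle\phi(u),u-y\rangle-\tfrac12\|u-y\|^2\big\}\in[0,M^2/2]\qquad(u\in D).$$
The maximum is attained at $u-R(u)$. Using the maximizer for $u_{n+1}$ as a competitor for $u_n$, we get
$$g(u_{n+1})-g(u_n)\le-\langle\phi(u_n),s_n\rangle+(1+\mu)\|s_n\|\|R(u_{n+1})\|+\tfrac12\|s_n\|^2.$$
The map $R$ is $(2+\mu)$-Lipschitz on $D$, so $\|R(u_{n+1})\|\le C\|r_n\|$ by Conclusion 4. With (8)–(10) and Young's inequality,
$$g(u_{n+1})-g(u_n)\le-\langle v_n,s_n\rangle+C\|r_n\|\|s_n\|\le-\tfrac12\langle v_n,s_n\rangle+C\eta_n\|r_n\|^2.$$
By Conclusion 5(i), the nonnegative numbers $\langle v_n,s_n\rangle$ thus have sum at most $C$.

On the other hand, $u_{n+1}$ maximizes $\langle v_n,u_n-y\rangle-\|u_n-y\|^2/(2\eta_n)$ over $y\in D$. Test this with $y=u_n-\alpha r_n$, where $\alpha=\eta_n\langle v_n,r_n\rangle/(2\|r_n\|^2)\in[0,t_n]\subset[0,1]$. We obtain
$$\langle v_n,s_n\rangle\ge\frac38\,\eta_n\frac{\langle v_n,r_n\rangle^2}{\|r_n\|^2}.$$
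If $n$ is not tangential, the right side is at least $\frac38\theta^2\gamma\tau_n\|r_n\|^2\ge c\varepsilon^2$. So at most $C\varepsilon^{-2}$ indices are not tangential.

Let $n$ be tangential. Then $t_n\le\theta$, because $\langle v_n,r_n\rangle\ge\|r_n\|^2$. We claim that
$$\langle d_n,w_n-x^*\rangle\ge\tfrac\gamma2\|r_n\|b_n.\tag{21}$$
We may assume $b_n>0$. Put $e=(w_n-x^*)/b_n$. By (15),
$$0\le\lambda_n\langle\phi(w_n),e\rangle\le\langle d_n,e\rangle\le2\|r_n\|,$$
so $|\langle v_n,e\rangle|\le3\|r_n\|\le3\theta\|v_n\|$.

In the plane, a unit vector whose component along $v_n$ has size at most $s$ lies within $2s$ of one of the two unit vectors orthogonal to $v_n$. Applying this to $e$ and to $r_n/\|r_n\|$ shows that $e$ is within $8\theta$ of one of $\pm r_n/\|r_n\|$. By (9), $|\langle d_n,e\rangle|\ge(\gamma-16\theta)\|r_n\|$. Since $\langle d_n,e\rangle\ge0$, (21) follows.

From (12), (13) and (21) we get $a_n^2-a_{n+1}^2\ge ct_n^2\|r_n\|a_n$. Thus $a_n-a_{n+1}\ge c\varepsilon t_n^2$, and Conclusion 5(iii) with $W_n=a_n$ finishes the proof. □

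In higher dimensions, the iterates can circle inside a cap. Slow rotations are a standard hard instance for (3) ([17]). Here we add a constant vector normal to the cap, which shortens the steps. A comparison sequence lets us avoid computing any projection onto $D$.

**Theorem 8.** *We have $T_\varepsilon(\mathcal A)\ge c\,\rho(\varepsilon^2)^2\varepsilon^{-4}$.*

*Proof.* Put $a=\rho(\varepsilon^2)/6$, $m=M/2$, $K=13+m$ and $K_1=\max\{2,K/\mu,2K\ell/m\}$. If $a<K_1\varepsilon$, the claim follows from Theorem 6. So let $a\ge K_1\varepsilon$.

Some cap of depth $\varepsilon^2$, with unit normal $p$, contains a disc $B$ of radius $3a$. Translate so that its center is $0$. Let $J$ be the orthogonal projection onto the plane of $B$, followed by a right-angle rotation in that plane. Then $J^*=-J$. Define
$$\phi(u)=-mp+\xi Ju,\qquad\xi=K\varepsilon/a\le\min\{\mu,m/(2\ell)\}.$$
Then $\phi\in\mathcal A$, and $\|\phi\|\ge m/2$ on $D$. Since $\langle v_n-r_n,r_n\rangle\ge0$, we have $\|v_n\|\ge\lambda_n\|\phi(w_n)\|\ge c$. Hence
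$$\eta_n\le C\|r_n\|^2.\tag{22}$$
For $x\in D$ and $y\in B$ we have $\langle p,y-x\rangle\ge-\varepsilon^2$, so
$$\langle\phi(x),x-y\rangle\ge-m\varepsilon^2+\xi\langle Jy,x\rangle.\tag{23}$$

Choose $u_0=y_0\in B$ with $\|y_0\|=2a$, and define
$$\theta_n=2\eta_n\lambda_n\xi,\qquad y_{n+1}=y_n-\theta_nJy_n,\qquad E_n=\|u_n-y_n\|^2+\|y_n\|^2-4a^2.$$
The points $y_n$ stay in the plane of $B$, and $\|y_{n+1}\|^2=(1+\theta_n^2)\|y_n\|^2$. We claim that, for a constant $C_1$,
$$E_n\le a^2\quad\Longrightarrow\quad\|R(u_n)\|>\varepsilon\ \text{ and }\ E_{n+1}\le E_n+C_1\varepsilon^4.\tag{24}$$
Since $E_0=0$, induction then gives $T\ge a^2/(C_1\varepsilon^4)$, as required.

Assume $E_n\le a^2$. Then $2a\le\|y_n\|\le3a$ and $\|u_n-y_n\|\le a$. In particular, $y_n\in B$, $\|Ju_n\|\ge a$ and $\|u_n\|\le4a$.

Suppose that $R=R(u_n)$ has norm at most $\varepsilon$, and recall that $\varepsilon\le a/2$. Put $w=u_n-R\in D$ and $y=-aJu_n/\|Ju_n\|\in B$. Since $R-\phi(u_n)\in N_D(w)$,
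$$6a\varepsilon\ge\langle R,w-y\rangle\ge\langle\phi(u_n),w-y\rangle\ge-m\varepsilon^2+\xi\|Ju_n\|(a-\varepsilon)\ge\frac{K-m}2a\varepsilon.$$
This contradicts $K-m=13$, and the first assertion of (24) follows.

For the second, take $y=y_n$ in (11). Using $\langle d_n,w_n-y_n\rangle\ge\lambda_n\langle\phi(w_n),w_n-y_n\rangle$ and (23), we get
$$\|u_{n+1}-y_n\|^2\le\|u_n-y_n\|^2-\beta\eta_n\|r_n\|^2+4m\eta_n\varepsilon^2-\theta_n\langle Jy_n,u_n+w_n\rangle.$$
Also,
$$\|u_{n+1}-y_{n+1}\|^2=\|u_{n+1}-y_n\|^2+2\theta_n\langle Jy_n,u_{n+1}\rangle+\theta_n^2\|y_n\|^2.$$
Therefore
$$E_{n+1}-E_n\le-\beta\eta_n\|r_n\|^2+4m\eta_n\varepsilon^2+\theta_n\langle Jy_n,r_n-2s_n\rangle+2\theta_n^2\|y_n\|^2.$$
Here $\theta_n\|y_n\|\le6K\eta_n\varepsilon$, $\|r_n-2s_n\|\le5\|r_n\|$ and $\eta_n\le2$. Young's inequality gives
$$E_{n+1}-E_n\le\eta_n\big(C\varepsilon^2-\tfrac\beta2\|r_n\|^2\big).$$
The right side is positive only if $\|r_n\|\le C\varepsilon$, and then $\eta_n\le C\varepsilon^2$ by (22). This proves (24). □

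**Theorem 9.** *(i) We have $T_\varepsilon(\mathcal M)\le C\,\Delta(\varepsilon^2)^2\varepsilon^{-4}\log(1/\varepsilon)$.*

*(ii) If $D$ is $q$-uniformly convex, $2\le q<\infty$, then $T_\varepsilon(\mathcal M)\le C\varepsilon^{-4+4/q}$.*

*Proof.* Write $\Delta=\Delta(\varepsilon^2)$. Lemma 2(iv), applied with $\|x-y\|\ge\ell/3$, gives $\Delta\ge c\varepsilon$. So both asserted bounds are at least $c\varepsilon^{-2}$. By (13), at most $C\varepsilon^{-2}$ indices $n<T$ have $t_n>1/6$. It remains to count those with $t_n\le1/6$. For them, (12) and (14) give
$$a_n^2-a_{n+1}^2\ge c\varepsilon t_n\big(\varepsilon^2+\|r_n\|^2+h_n\big),\qquad t_n\ge c\varepsilon.\tag{25}$$

(i) Lemma 2(iv) gives $b_n^2\le C\Delta^2\varepsilon^{-2}(\varepsilon^2+h_n)$. Since $\Delta\ge c\varepsilon$,
$$\Delta^2+a_n^2\le C\Delta^2\varepsilon^{-2}\big(\varepsilon^2+\|r_n\|^2+h_n\big).$$
By (25), the nonincreasing sequence $\log(\Delta^2+a_n^2)$ drops by at least $c\varepsilon^4/\Delta^2$ at each index being counted. Its total drop is at most $\log(1+\ell^2/\Delta^2)\le C\log(1/\varepsilon)$.

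(ii) Now $h_n\ge\kappa b_n^q$. As $\|r_n\|\le M$, we get $\|r_n\|^2+h_n\ge ca_n^q$. If $q=2$, then also $\kappa b_n^2\le h_n\le4t_nb_n$, so $t_n\ge c(\varepsilon+a_n)$ by (12). Thus (25) gives $a_n^2-a_{n+1}^2\ge c\Psi(a_n)$, where
$$\Psi(a)=\varepsilon^2(\varepsilon^2+a^q)\ \text{ if }q>2,\qquad\Psi(a)=\varepsilon(\varepsilon+a)^3\ \text{ if }q=2.$$
Since $\Psi$ is increasing, $\int_{a_{n+1}}^{a_n}2a\,da/\Psi(a)\ge c$ at each index being counted. These intervals have disjoint interiors, and the substitution $a=\varepsilon^{2/q}x$ shows that
$$\int_0^\infty\frac{2a\,da}{\Psi(a)}=C\varepsilon^{-4+4/q}.$$
This proves (ii). □

We can now identify the sets on which Algorithm 3 has the guarantee known for (3).

**Theorem 10.** *Let $\mathcal F$ be any of $\mathcal G,\mathcal A,\mathcal Q,\mathcal M$. If $D$ is strongly convex, then $T_\varepsilon(\mathcal F)\asymp\varepsilon^{-2}$. Otherwise $\varepsilon^2T_\varepsilon(\mathcal F)\to\infty$ as $\varepsilon\to0$.*

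*Proof.* The first claim follows from Theorem 6 and Theorem 9(ii). If $D$ is not strongly convex, Lemma 2(iii) gives $\sigma(\varepsilon)/\varepsilon\to\infty$, and Theorem 6 gives the second claim. □

**Corollary 11.** *Let $H=\mathbb R^k$ with the Euclidean norm, $k\ge2$, and let $\mathcal F$ be any of $\mathcal A,\mathcal Q,\mathcal M$. If $D$ is the unit ball of $\ell_q$, $2\le q<\infty$, then*
$$T_\varepsilon(\mathcal G)\asymp\varepsilon^{-3+1/(q-1)},\qquad T_\varepsilon(\mathcal F)\asymp\begin{cases}\varepsilon^{-3+1/(q-1)},&k=2,\\ \varepsilon^{-4+4/q},&k\ge3.\end{cases}$$
*If $D$ is a polytope with nonempty interior, the same formulas hold with $q=\infty$.*

*Proof.* Let $D$ be the $\ell_q$ ball, let $(x,p)$ be a support pair and let $y\in D$. Clarkson's inequality gives $\|\frac{x+y}2\|_q^q+\|\frac{x-y}2\|_q^q\le1$. Since $\|p\|_q\le1$, the point $\frac{x+y}2+\frac1q\|\frac{x-y}2\|_q^q\,p$ lies in $D$. Testing $p\in N_D(x)$ at this point proves (6). So $\sigma(t)\le Ct^{1/(q-1)}$ by Lemma 2(iii).

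For small $s>0$, the boundary points $(0,1,0,\dots)$ and $(s,(1-s^q)^{1/q},0,\dots)$ are at least $s$ apart, and their unit normals differ by $O(s^{q-1})$. Hence $\sigma(\varepsilon)\asymp\varepsilon^{1/(q-1)}$.

If $k\ge3$ and $0<h<1$, the disc
$$\{(x_1,x_2,1-h,0,\dots):x_1^2+x_2^2\le h^{2/q}\}$$
lies in a cap of depth $h$, so $\rho(h)\ge h^{1/q}$. Theorems 7, 8 and 9(ii) now give the stated orders.

For a polytope, any facet shows that $\sigma(\varepsilon)\ge c$ and, when $k\ge3$, that $\rho(\varepsilon^2)\ge c$. Apply Theorems 7 and 8 and Conclusion 5(i). □

**Remark 12.** The two exponents in Corollary 11 differ by $(q-2)^2/(q(q-1))$, which is positive for $q>2$. So Theorem 7(ii) fails in every finite dimension $k\ge3$, already for affine monotone operators.

More generally, Theorems 8 and 9(i) match up to a logarithm whenever $\rho(h)\asymp\Delta(h)$ as $h\to0$. They leave a gap when the caps are long and thin. For the convex hull of two distinct unit balls in $\mathbb R^3$, we obtain only $c\varepsilon^{-3}\le T_\varepsilon(\mathcal Q)\le C\varepsilon^{-4}$.

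## 4. Conclusions

We have examined which worst-case rates can be added to the convergence theorem of Zhu and Yin [10] on a bounded feasible set in dimension at least two. The classical bound $O(\varepsilon^{-2})$ holds precisely on strongly convex sets, and on every other set it already fails for constant operators.

The order $\sigma(\varepsilon)\varepsilon^{-3}$ is exact in the plane and for smooth convex minimization. On $q$-uniformly convex sets, the bound $O(\varepsilon^{-4+4/q})$ holds for Lipschitz operators with a dual solution, and $\ell_q$ balls show that it is sharp in every finite dimension $k\ge3$. The exact order for quasimonotone operators on an arbitrary set of dimension at least three remains open.
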